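# A MATCHING LOWER BOUND FOR THE KHACHIAN-SHOR ALGORITHM ON POSITIVE SEMIDEFINITE LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adler, McLean and Provan showed that the ellipsoid method processes a positive semidefinite linear complementarity problem of order $n$ and length $L$ in $99n(n+1)L$ steps. For every $n\ge50$ we give solvable problems, with skew-symmetric integer matrix, on which it takes more than $n^2L/100$ steps. The bound holds for every choice of violated inequalities and for central or deep cuts. It assumes exact arithmetic, the usual minimum-volume update, and a starting ball about the origin of radius between $4(n+1)$ and $2^L$.

Under the same update, on any problem with a solution in the interior of the starting ball, no sequence of valid cuts reduces the volume at a long-run rate better than $(n-1)/(n+1)$ per step. This constant is sharp. Finally, on an explicit linear system, cuts that combine $m\le n/4$ inequalities save a factor of order exactly $m$.

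**Key Words:** ellipsoid method, lower bound, linear complementarity problem, deep cuts, surrogate cuts.

---

The linear complementarity problem (LCP) with data $M\in Z^{n\times n}$ and $q\in Z^n$ asks for $x\ge0$ with $Mx+q\ge0$ and $x^T(Mx+q)=0$. Its length is

$$L=\sum_{i,j}\log_2(|m_{ij}|+1)+\sum_j\log_2(|q_j|+1)+\log_2n+1 .$$

For positive semidefinite $M$, Adler, McLean and Provan [1] apply the Khachian-Shor algorithm to the relaxed system

$$(1)\qquad x^T(Mx+q)<2^{-3L},\qquad -\varepsilon<(Mx+q)_i<2^L,\qquad -\varepsilon<x_i<2^L\qquad(i=1,\dots,n),$$

where $\varepsilon=2^{-4L}$. They bound the number of steps by $99n(n+1)L$. We show that only the constant in this bound can be improved.

This does not follow from the fact that the ellipsoids shrink slowly. The algorithm stops as soon as a *center* solves (1), and that may happen while the ellipsoid is still large. Many inequalities are usually violated at once, so a well-informed rule for choosing among them might steer the center to a solution. One may also use the deep cuts of Shor and Gershovich [9] or the surrogate cuts of Goldfarb and Todd [5], a single one of which can remove most of the volume.

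The earlier lower bounds known to us are of two kinds. Examples in fixed dimension show that the number of steps cannot be bounded in terms of $n$ alone; see [2], [11]. Adversary arguments show that any method which sees the feasible region only through an oracle needs on the order of $n\log(R/r)$ steps to find a ball of radius $r$ inside one of radius $R$; see [7], and [4] for refinements. Neither kind gives the factor $n^2$. That the method really is this slow agrees with computational experience [2], [10], but we know of no earlier proof covering all selection rules.

We use the algorithm in the following form [2], in exact arithmetic and with $n\ge2$. Let $x_0=0$, $A_0=R^2I$, and

$$E_k=\{x:(x-x_k)^TA_k^{-1}(x-x_k)\le1\}.$$

A *cut* at step $k$ is an inequality $a_k^Tx\le\beta_k$ with $a_k\ne0$ and $\beta_k\le a_k^Tx_k$. Put $\sigma_k=(a_k^TA_ka_k)^{1/2}$. The *depth* of the cut is $\alpha_k=(a_k^Tx_k-\beta_k)/\sigma_k$. For $\alpha_k<1$ set

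$$\delta_k=\frac{n^2(1-\alpha_k^2)}{n^2-1},\qquad g_k=\frac{(n+1)(1+\alpha_k)}{(n-1)(1-\alpha_k)}>1 .$$

The smallest ellipsoid containing the remaining part of $E_k$ is given by

$$(2)\qquad x_{k+1}=x_k-\frac{1+n\alpha_k}{n+1}\,\frac{A_ka_k}{\sigma_k},\qquad A_{k+1}=\delta_k\Big[A_k-\Big(1-\frac1{g_k}\Big)\frac{A_ka_ka_k^TA_k}{\sigma_k^2}\Big].$$

To *cut on* an inequality $a^Tx<b$ violated by $x_k$ means to take $a_k=a$ and any $\beta_k\in[b,\,a^Tx_k]$. A violated quadratic inequality is first linearized at $x_k$. The algorithm of [1] uses central cuts, that is, $\alpha_k=0$.

We now describe two examples. In both, $n\ge50$ and $K$ is an integer. We write $e_z,e_w,\dots$ for the unit vectors of the named coordinates, and $z_k$ for the $z$-coordinate of $x_k$.

**Example A.** Let $K\ge2^{3n}$ and $d=\lfloor n/2\rfloor-3$. For $u=(z,w,w',t_1,\dots,t_d)$, let $Bu+c\ge0$ denote the $d+3$ inequalities

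$$z-1\ge0,\qquad K(w-w')-z+1\ge0,\qquad t_1+\dots+t_d-w\ge0,\qquad -t_i\ge0\quad(i=1,\dots,d).$$

Take

$$x=\begin{bmatrix}u\\y\end{bmatrix},\qquad M=\begin{bmatrix}0&-B^T\\B&0\end{bmatrix},\qquad q=\begin{bmatrix}0\\c\end{bmatrix}.$$

If $n$ is odd, add one more coordinate to $y$, with zero data. The matrix $M$ is skew-symmetric, hence positive semidefinite. The point $e_z$ solves the LCP, and every solution has $z=1$. The length is

$$L=4\log_2(K+1)+4d+9+\log_2n .$$

It is less than $15n$ for the smallest $K$ and grows without bound with $K$.

**Example B.** Let $K\ge2^n$ and $d=n-2$. For $x=(z,w,t_1,\dots,t_d)$ consider the linear system

$$(3)\qquad t_i>0\quad(i=1,\dots,d),\qquad t_1+\dots+t_d<w,\qquad Kw<z-1 .$$

An *$m$-fold cut* is a cut on a violated inequality that is a nonzero, nonnegative combination of at most $m$ inequalities of (3). These need not be violated individually.

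The idea in both examples is that $z$ is tied to the rest of the system through a factor $1/K$. The center cannot move appreciably in the direction $z$ until nearly all the coordinates $t_i$ have been cut many times, wherever its other coordinates happen to fall.

Five lemmas make this precise; their proofs are in the appendix. Define

$$\gamma_k^2=R^2\prod_{l<k}\delta_l,\qquad H_k=\gamma_k^2A_k^{-1},\qquad Q_k(x)=(x-x_k)^TH_k(x-x_k)-\gamma_k^2 .$$

Thus $H_0=I$ and $E_k=\{x:Q_k(x)\le0\}$. Let $s_k(x)=\beta_k-a_k^Tx$ be the slack of the $k$th cut. Its maximum on $E_k$ is $\ell_k=(1-\alpha_k)\sigma_k$. Finally put

$$\omega_k=\frac{g_k-1}{a_k^TH_k^{-1}a_k},\qquad P_k(x)=\omega_k\,s_k(x)\,(s_k(x)-\ell_k).$$

Note that $P_k(x)\le0$ whenever $x$ lies in $E_k$ and satisfies the $k$th cut. The first lemma is a form of the representation of the ellipsoid by weighted slabs used by Burrell and Todd [3].

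**Lemma 1.** $Q_{k+1}=Q_k+P_k$ and $H_{k+1}=H_k+\omega_ka_ka_k^T$. For every $v$ we have $v^TH_{k+1}v\le g_k\,v^TH_kv$. If $n\ge5$, then $\omega_k\ell_k^2\le\gamma_k^2$.

In the next two lemmas we consider $T\ge1$ arbitrary cuts, all satisfied by a point $p$ with $\|p\|=\rho R$, where $\rho<1$. We write

$$G=\prod_{k<T}g_k,\qquad \Gamma=R\exp\frac{T}{2(n^2-1)} .$$

**Lemma 2.** For all $k\le T$, the point $p$ is interior to $E_k$ and $(1-\rho^2)R^2\le\gamma_k^2\le\Gamma^2$. Every step has $\alpha_k<1$ and

$$g_k\delta_k^n\le\Big(\frac{n+1}{n-1}\Big)^2 .$$

Consequently

$$G\le(1-\rho^2)^{-n}\exp\frac{4nT}{n^2-1}.$$

**Lemma 3.** Let $n\ge5$ and $S\subseteq\{0,\dots,T-1\}$. Suppose that $\sum_{k\in S}\omega_k(a_k^Tv)^2\le N^2$, where $N\ge0$. Then

$$\text{(a)}\quad\sum_{k\in S}P_k(p+v)\le N^2+\sqrt T\,\Gamma N,\qquad\qquad\text{(b)}\quad\Big|\sum_{k\in S}v^T\nabla P_k(x_T)\Big|\le3\sqrt T\,\Gamma N .$$

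**Lemma 4.** In Example A, every solution of (1) has $z<2$. Let $4(n+1)\le R\le2^L$, and let each step cut on a violated inequality of (1). Then $x_0$ does not solve (1), and

$$\frac R{n+1}\le z_1\le\frac R{n+1}+1 .$$

If $T\ge1$ and $2\le z_k<R$ for $1\le k<T$, then

$$K|z_T-z_1|\le29\,R\,T\exp(11T/n^2).$$

**Lemma 5.** In Example B, let $R=4$ and $1\le m\le n/4$. After any $T\ge1$ steps with $m$-fold cuts,

$$K|z_T|\le15\,n\exp(n/40+7mT/n^2).$$

**Theorem 1.** Apply the algorithm (2) to the system (1) of Example A, with $4(n+1)\le R\le2^L$. At each step let it cut on any violated inequality, centrally or deeply. Then it takes more than $n^2L/100$ steps. Moreover, every center $x_T$ with $T\le n^2L/100$ is at distance at least $1$ from every solution of the LCP.

*Proof.* Since $\log_2K\ge3n$ and $n\ge50$,

$$L\le4\log_2K+2n+\log_2n\le6.8\ln K .$$

We show by induction that

$$|z_T-z_1|\le\frac{R}{2(n+1)}\qquad\text{for }1\le T\le n^2L/100 .$$

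By the bounds on $z_1$ in Lemma 4, this inequality implies $2\le z_T<R$. Then $x_T$ does not solve (1), and it is at distance at least $1$ from every solution of the LCP. The same two statements hold for $x_0=0$.

Suppose the inequality holds for all smaller indices. Lemma 4 and the estimate $T\le n^2\exp(T/n^2)$ give

$$K|z_T-z_1|\le29Rn^2\exp(12T/n^2)\le29Rn^2K^{0.816}.$$

For $n\ge50$ we have $58n^2(n+1)\le2^{0.55n}\le K^{0.184}$. This completes the induction. ∎

The next theorem concerns every instance and every way of producing valid cuts, including surrogate cuts and linearizations of a convex quadratic inequality.

**Theorem 2.** Let $n\ge2$. Suppose that $T$ steps of (2) use cuts that are all satisfied by a point $p$ with $\|p\|=\rho R<R$. Then

$$\frac{\operatorname{vol}E_T}{\operatorname{vol}E_0}\ge(1-\rho^2)^n\Big(\frac{n-1}{n+1}\Big)^T\qquad\text{and}\qquad\sum_{k<T}\alpha_k^2\le\frac T{n^2-1}+\ln\frac1{1-\rho^2}.$$

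The constant $(n-1)/(n+1)$ cannot be increased.

*Proof.* By (2) and Lemma 2, step $k$ multiplies the volume by

$$\delta_k^{n/2}g_k^{-1/2}=\delta_k^n\,(g_k\delta_k^n)^{-1/2}\ge\delta_k^n\,\frac{n-1}{n+1}.$$

Lemma 2 also gives $\prod_{k<T}\delta_k\ge1-\rho^2$, and the first inequality follows. The second follows from the same product, because $\ln\delta_k\le1/(n^2-1)-\alpha_k^2$.

For sharpness take $p=(R/n)e_1$, and always cut through $p$ perpendicularly to $e_1$. Suppose the first semi-axis of $E_k$ is $\sigma$ and $p$ is at distance $\sigma/n$ from $x_k$, as is true for $k=0$. Then $\alpha_k=1/n$ and $\delta_k=1$. The first semi-axis becomes $\sigma'=\sigma(n-1)/(n+1)$, and the others do not change. The center passes $p$ and stops at distance $2\sigma/(n+1)-\sigma/n=\sigma'/n$ from it. The situation therefore repeats, and every step multiplies the volume by $(n-1)/(n+1)$. ∎

**Theorem 3.** Apply the algorithm (2) to Example B with $R=4$, and let $1\le m\le n/4$. Every sequence of $m$-fold cuts needs more than $n^2\ln K/(10m)$ steps to reach a solution of (3). Some sequence of central $m$-fold cuts needs at most $5n^2\ln K/m$ steps.

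*Proof.* If $1\le T\le n^2\ln K/(10m)$, Lemma 5 gives

$$|z_T|\le15\,n\,e^{n/40}K^{-0.3}\le\tfrac12,$$

since $K\ge2^n$ and $n\ge50$. Also $z_0=0$. Every solution of (3) has $z>1$, which proves the lower bound.

For the upper bound, divide the $t_i$ into $\lceil d/m\rceil$ blocks of size at most $m$. Replace the inequalities $t_i>0$ in each block by their sum, and make central cuts on the resulting system. Let $V$ be the subspace on which $t$ is constant in each block. Its dimension is $D=\lceil d/m\rceil+2\le7n/(4m)$.

All the normals lie in $V$. Hence $A_kV=V$ and all centers lie in $V$, where the new system is equivalent to (3). Since $\delta_k>1$ for central cuts, each step multiplies the $D$-dimensional volume of $E_k\cap V$ by

$$\delta_k^{D/2}g_k^{-1/2}\le\delta_k^{n/2}g_k^{-1/2}<\exp\Big(-\frac1{2(n+1)}\Big).$$

The last inequality is the standard estimate for central cuts [2].

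Consider the point of $V$ with $z=2$, $w=1/(2K)$ and all $t_i=1/(4dK)$. The open ball of radius $1/(4dK)$ about it satisfies (3) and lies in $E_0$, hence in every $E_k$. So the number of steps is at most $2(n+1)D\ln(16dK)\le5n^2\ln K/m$. ∎

We close with some comments on what these theorems do and do not say.

First, it is observed in [1] that the upper bound has the same order for the positive semidefinite LCP as for linear programming. Example A is the Kuhn-Tucker system of a linear program, and its quadratic inequality is never violated during the steps counted. So the true worst-case order is $n^2L$ in both classes. The radius $2^L$ is enough to enclose a solution, by Lemma 1 of [1]. Theorem 1 says nothing about larger radii or about positive definite $M$. It also concerns this algorithm only: interior point methods need just $O(\sqrt n\,L)$ iterations [6].

Second, a central cut lowers the logarithm of the volume by about $1/(2n)$. By Theorem 2, the long-run figure for the best possible cuts is about $2/n$. Thus on a problem with a solution in the interior of the starting ball, deep cuts improve the rate by a factor of at most $4+o(1)$ as $n\to\infty$. Their root mean square depth is, in the long run, at most $(n^2-1)^{-1/2}$. Asymptotic rates of deep cuts were studied by methods of dynamical systems in [8], and we believe that the value $(n-1)/(n+1)$ already occurs there for particular cutting rules. What we claim is the inequality for every finite run and every choice of cuts.

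Third, Theorem 2 needs the minimum-volume update. Suppose $g_k$ is replaced by $g=(1+\alpha)^2/(1-\alpha)^2$ in the definition of $\omega_k$, where $\alpha=\alpha_k$. The set $\{Q_k+P_k\le0\}$ still contains the remaining part of $E_k$. In the coordinates used in the proof of Lemma 1, it is

$$g\Big(\xi_1-\frac{2\alpha}{1+\alpha}\Big)^2+\xi_2^2+\dots+\xi_n^2\le1 .$$

The opposite cut through the point $(\alpha,0,\dots,0)$ again has depth $\alpha$. Alternating these two cuts multiplies the volume by $(1-\alpha)/(1+\alpha)$ at every step, in any dimension. We do not know whether such an update can beat $n^2L$ on all instances.

## APPENDIX

**Proof of Lemma 1.** Drop the index $k$ from $\alpha,g,\delta,\sigma$. Choose affine coordinates $\xi$ in which $E_k$ is the unit ball and $\xi_1=-a_k^T(x-x_k)/\sigma$. Then

$$s_k=\sigma(\xi_1-\alpha),\qquad s_k-\ell_k=\sigma(\xi_1-1),\qquad\omega_k=(g-1)\gamma_k^2/\sigma^2 .$$

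Therefore

$$\frac{Q_k+P_k}{\gamma_k^2}=\|\xi\|^2-1+(g-1)(\xi_1-\alpha)(\xi_1-1)=g\Big(\xi_1-\frac{1+n\alpha}{n+1}\Big)^2+\sum_{i\ge2}\xi_i^2-\delta .$$

By (2), the right side is $Q_{k+1}/\gamma_k^2$. Comparing quadratic parts gives the formula for $H_{k+1}$. The bound on $v^TH_{k+1}v$ then follows from $(a_k^Tv)^2\le(a_k^TH_k^{-1}a_k)(v^TH_kv)$. Finally, for $n\ge5$,

$$\frac{\omega_k\ell_k^2}{\gamma_k^2}=(g-1)(1-\alpha)^2=\frac{2(1+n\alpha)(1-\alpha)}{n-1}\le\frac{(n+1)^2}{2n(n-1)}\le1 .\qquad∎$$

**Proof of Lemma 2.** Suppose $Q_k(p)<0$. Then the $k$th cut is satisfied by an interior point of $E_k$, so $\alpha_k<1$. Also $P_k(p)\le0$, so $Q_{k+1}(p)\le Q_k(p)$. By induction,

$$-\gamma_k^2\le Q_k(p)\le Q_0(p)=-(1-\rho^2)R^2\qquad(k\le T).$$

The upper bound on $\gamma_k$ holds because $\delta_k\le1+1/(n^2-1)$.

As a function of the depth $\alpha$, the product $g\delta^n$ is a constant multiple of $(1+\alpha)^{n+1}(1-\alpha)^{n-1}$. It is greatest at $\alpha=1/n$, where $\delta=1$ and $g=(n+1)^2/(n-1)^2$. Multiplying over all steps gives

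$$G\,(1-\rho^2)^n\le G\,(\gamma_T/R)^{2n}\le\Big(\frac{n+1}{n-1}\Big)^{2T}.$$

The last assertion follows from $\ln\frac{n+1}{n-1}\le\frac{2n}{n^2-1}$. ∎

**Proof of Lemma 3.** By Lemma 2, $0\le s_k(p)\le\ell_k$. Hence $P_k(p)\le0$, and by Lemma 1

$$|v^T\nabla P_k(p)|=\omega_k|a_k^Tv|\,|2s_k(p)-\ell_k|\le\omega_k\ell_k|a_k^Tv|\le\Gamma\sqrt{\omega_k}\,|a_k^Tv| .$$

By the Cauchy-Schwarz inequality, these terms sum over $S$ to at most $\sqrt T\,\Gamma N$. Part (a) now follows from

$$P_k(p+v)=P_k(p)+v^T\nabla P_k(p)+\omega_k(a_k^Tv)^2 .$$

For (b) we use

$$v^T\nabla P_k(x_T)=v^T\nabla P_k(p)+2\omega_k\,(a_k^Tv)\,a_k^T(x_T-p).$$

Since $p\in E_T$,

$$(4)\qquad\|x_T-p\|^2+\sum_{k<T}\omega_k\big(a_k^T(x_T-p)\big)^2=(x_T-p)^TH_T(x_T-p)\le\Gamma^2 .$$

A second use of Cauchy-Schwarz bounds the sum in (b) by $(\sqrt T+2)\Gamma N\le3\sqrt T\,\Gamma N$. ∎

**Proof of Lemma 4.** A solution of (1) has $t_i<\varepsilon$, $w<(d+1)\varepsilon$ and $w'>-\varepsilon$. Hence it has

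$$z<1+\varepsilon+K(d+2)\varepsilon<2 .$$

The point $p=e_z$ solves (1), so Lemmas 2 and 3 apply with $\rho=1/R$.

At the origin the only violated inequality is $z-1>-\varepsilon$. Thus $a_0=-e_z$ and $0\le\alpha_0\le1/R$. By (2), $x_1=z_1e_z$ with $z_1$ in the stated range, and

$$Q_1(x)=g_0(z-z_1)^2+(\|x\|^2-z^2)-\gamma_1^2 .$$

Now suppose $2\le z_k<R$ for $1\le k<T$. Consider any point with $y=0$ and $2\le z<R$. It satisfies the quadratic inequality, since $x^T(Mx+q)=c^Ty=0$. It also satisfies the bounds on $y$, on $-B^Ty$, on $z$ and on $z-1$. So any inequality that it violates has, up to sign, one of the normals

$$(5)\qquad e_w,\qquad e_{w'},\qquad e_{t_1},\dots,e_{t_d},\qquad K(e_w-e_{w'})-e_z,\qquad\sum_ie_{t_i}-e_w .$$

Cuts with these normals or with $a_0$ keep $A_k$ block diagonal with respect to $(u,y)$, and keep $y=0$ at the center. By induction, $a_1,\dots,a_{T-1}$ all belong to (5) up to sign. Put $\Lambda=2G^{2/d}$, and let $J_i$ be the set of steps $k<T$ with $a_k=\pm e_{t_i}$.

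*Claim 1. There is an index $j$ with $\sum_{k\in J_j}\omega_k\le\Lambda$.*

The sets $J_i$ are disjoint and all $g_k$ exceed $1$. So there are $i\ne j$ with $\prod_{k\in J_i\cup J_j}g_k\le G^{2/d}$. The vector $h=e_{t_i}-e_{t_j}$ is orthogonal to every $a_k$ with $k\notin J_i\cup J_j$. By Lemma 1,

$$\sum_{k\in J_j}\omega_k\le h^TH_Th\le\|h\|^2G^{2/d}=\Lambda .$$

*Claim 2. Let $S$ be the set of steps $k<T$ with $a_k=\pm e_{w'}$, and let $W=1+\sum_{k\in S}\omega_k$. Then $\sqrt W\le8\Gamma^2\sqrt{T\Lambda}/R^2$.*

Put

$$v=e_w+e_{w'}+e_{t_j},\qquad\tau=\frac{R^2}{4\Gamma\sqrt{T\Lambda}}\le\frac R4,\qquad p'=p+\tau v .$$

Since $0<\tau<2^L$, the point $p'$ satisfies every linear inequality of (1) whose normal is not $\pm e_{t_j}$. So it satisfies every cut outside $J_j$.

We show by induction that $p'\in E_k$ for all $k\le T$. Suppose $p'\in E_l$ for all $l<k$. Then $P_l(p')\le0$ for those $l<k$ that are not in $J_j$. To the remaining terms apply Lemma 3(a), with the vector $\tau v$ and $N=\tau\sqrt\Lambda$. This gives

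$$Q_k(p')\le(1+3\tau^2-R^2)+\tau^2\Lambda+\Gamma\tau\sqrt{T\Lambda}\le1-R^2+\frac{3R^2}{16}+\frac{R^2}{16}+\frac{R^2}4<0 .$$

Both $p$ and $p'$ therefore lie in $E_T$, so $\tau^2\,v^TH_Tv\le4\Gamma^2$. Since $W\le v^TH_Tv$, the claim follows.

To finish, let $v'=Ke_z-e_{w'}$. This vector is orthogonal to every normal in (5) except $e_{w'}$. The center $x_T$ minimizes $Q_T=Q_1+\sum_{1\le k<T}P_k$. Writing $w'_T$ for its $w'$-coordinate, we have

$$0=v'^T\nabla Q_T(x_T)=2Kg_0(z_T-z_1)-2w'_T+\sum_{k\in S}v'^T\nabla P_k(x_T).$$

By (4), $|w'_T|\le\Gamma$. Using $g_0>1$, Lemma 3(b) with $N=\sqrt W$, and Claim 2, we obtain

$$K|z_T-z_1|\le\tfrac52\,\Gamma\sqrt{TW}\le20\sqrt2\;R\,T\,(\Gamma/R)^3\,G^{1/d}.$$

For $n\ge50$ we have $d\ge0.43n$ and $R\ge204$. Lemma 2 then gives

$$(\Gamma/R)^3\,G^{1/d}\le1.001\exp\frac{(1.5+9.31)\,T}{n^2-1}\le1.001\exp\frac{11T}{n^2},$$

and the lemma follows. ∎

**Proof of Lemma 5.** The point $p=e_z$ satisfies every inequality of (3) with equality, so it satisfies every $m$-fold cut. Lemmas 2 and 3 apply with $\rho=1/4$.

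Let $\mu_{ki}$ be the multiplier of the inequality $t_i>0$ in the $k$th cut. Put $v_i=Ke_z+e_w+e_{t_i}$. This vector is orthogonal to the normals of all the other inequalities of (3), so $a_k^Tv_i=-\mu_{ki}$.

Define the *load* of $i$ as the sum of $\ln g_k$ over the steps $k<T$ with $\mu_{ki}\ne0$. The $d$ loads sum to at most $m\ln G$. Hence the $m+1$ smallest loads are each at most $m\ln G/(d-m)$. Let $J$ be the set of their indices, and fix $j\in J$.

For $i\in J\setminus\{j\}$, the vector $v_j-v_i=e_{t_j}-e_{t_i}$ is orthogonal to $a_k$ whenever $\mu_{ki}=\mu_{kj}=0$. By Lemma 1,

$$\sum_{k<T}\omega_k(\mu_{kj}-\mu_{ki})^2\le(v_j-v_i)^TH_T(v_j-v_i)\le2G^{2m/(d-m)} .$$

For each $k$, at least one of the $m+1$ numbers $\mu_{ki}$ with $i\in J$ is zero. So $\mu_{kj}^2\le\sum_{i\in J\setminus\{j\}}(\mu_{kj}-\mu_{ki})^2$, and therefore

$$\sum_{k<T}\omega_k(a_k^Tv_j)^2\le\Lambda,\qquad\text{where now }\Lambda=2m\,G^{2m/(d-m)} .$$

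Since $x_T$ minimizes $Q_T=Q_0+\sum_{k<T}P_k$,

$$0=2v_j^Tx_T+\sum_{k<T}v_j^T\nabla P_k(x_T).$$

By (4), $|v_j^Tx_T-Kz_T|\le\sqrt2\,\Gamma$. Lemma 3(b) now gives

$$K|z_T|\le\sqrt2\,\Gamma+\tfrac32\,\Gamma\sqrt{T\Lambda}\le\tfrac52\,\Gamma\sqrt{2mT}\;G^{m/(d-m)} .$$

We have $d-m\ge0.71n$ and $m\le n/4$. By Lemma 2,

$$\Gamma\,G^{m/(d-m)}\le4\Big(\frac{16}{15}\Big)^{1.41m}\exp\frac{(0.5+5.64m)\,T}{n^2-1}\le4\exp\Big(\frac n{40}+\frac{6.2\,mT}{n^2}\Big).$$

Finally $\sqrt{mT}\le n\exp(mT/(2n^2))$ and $10\sqrt2<15$, which gives the stated bound. ∎
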